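# Overlap of Pairwise Programs in Multiples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information distance $k=E_{\max}(X)$ of a list $X$ of $m$ strings is the length of one program that converts any element into any other. For two nearby elements that program is much longer than necessary. We ask how much information is needed to hold, for every pair, a conversion program at most $s$ bits longer than the distance of that pair. For fixed $m$ and at least logarithmic $s$, the worst case is $\max\{k,(m-1)(k-s)\}$, up to a term logarithmic in the string lengths. In terms of the pairwise distances, the weight of a *maximum* spanning tree always suffices. Up to $O(s)$ this is optimal for every $\ell_1$ metric and every metric on at most five points. For three strings, the worst case drops from the maximum to the minimum spanning tree when $s$ passes the defect in the triangle inequality. The lower bounds come from an instability: two almost identical strings can have only mutually independent shortest programs from a common input.

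## I. Introduction

Clustering and phylogeny by compression start from a list of objects and the matrix of their pairwise information distances. Each entry of the matrix is the length of a program, namely a shortest one that converts two of the objects into each other [2]. The information distance of the whole list [5], [14] is the length of a single program that does the work of all these programs.

One would therefore expect the pairwise programs to overlap, so that all of them can be derived from one string as long as the information distance of the list. Consider an archive for $m$ versions of a document. A client holds one version and asks for another, and the archive must send a patch that is nearly as short as possible for those two versions. How much must the archive store? We determine the worst case. It can be $m-1$ times the information distance of the list.

### A. Related Work

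For strings $x,y$ put $E(x,y)=\max\{K(x|y),K(y|x)\}$. Up to a logarithmic term, this is the length of a shortest program converting in both directions [2]. For a list $X=(x_1,\ldots,x_m)$ the corresponding quantity is
$$E_{\max}(X)=\max_i K(X|x_i),$$
as shown in [5]. Vitányi [14] developed its theory, including a maximal overlap theorem for the programs that lead from an element to the whole list. The additive terms were sharpened in [15] and [1]. None of these results requires the program used for a pair to be short for that pair. Minimal overlap of the two directions within one pair is studied in [13].

Our upper bounds use Muchnik's theorem on conditional codes [8], [10]. Adding two such codes bitwise is a known device for a single pair; see [12, Chapter 12]. Lemma II.2 below is a complexity version of the convolution of entropy functions [7], and it contains a form of Slepian–Wolf coding for individual strings [11], [16].

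The work closest to our lower bounds is [9]. It exhibits a program that is far from shortest and yet cannot be simplified to a shorter program for the same task. We compare *all* nearly shortest programs for several almost identical tasks, and we find the excess length at which overlap becomes possible. Like one of the constructions in [9], ours uses a combinatorial object obtained by the probabilistic method.

### B. Results

Let $J_s(X)$ be the least joint complexity of a family of two-way conversion programs, one for each pair in $X$, each at most $s$ bits longer than the distance of its pair. In this summary $m$ is fixed, $s$ is at least logarithmic in the string lengths, and logarithmic terms are omitted.

Our main result (Theorems III.2 and IV.4) is
$$\max\{J_s(X): E_{\max}(X)\le k\}=\max\{k,\ (m-1)(k-s)\}. \tag{I.1}$$
Thus the pairwise programs fit into $k$ bits for every such list if and only if $s\ge k(m-2)/(m-1)$.

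A minimum spanning tree of the distance matrix bounds $E_{\max}(X)$ from above. The corresponding bound for $J_s(X)$ is a maximum spanning tree (Theorem III.1). For three strings with distances $a\ge b\ge c$, the worst case is $a+b$ when $s$ is below $b+c-a$, and $b+c$ when $s$ is above it (Theorem IV.5). A special case is the instability of shortest programs (Corollary IV.6).

For general $m$, the spanning tree bound is optimal up to $O(s)$ for the distances of every list whose mutual information is extractable along a maximum spanning tree (Theorem V.1). This covers all $\ell_1$ metrics and all metrics on at most five points (Corollary V.2). We do not know whether extractability can be dropped. Finally, we determine the minimal overlap for every list (Theorem VI.1), and correct a corollary in [14].

## II. Preliminaries

**Kolmogorov complexity:** We write $K(x|y)$ for prefix complexity with respect to a standard universal prefix machine $U$, and $\epsilon$ for the empty string. The facts we use are collected in Section VII.

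The number $m\ge2$ is fixed and $n$ is large. All strings have length $O(n)$, and $\log n$ is rounded up. We write $a\lesssim b$ for $a\le b+O(\log n)$, and $a\approx b$ if this holds in both directions. Hidden constants may depend on $m$ and on the constants in $O(n)$. The letter $C$ denotes a sufficiently large integer constant. Whenever an estimate is used to choose $C$, its hidden constant is independent of $C$.

**Lists:** Repetitions are allowed. Reordering a list costs $O(1)$ bits, so we index its elements as convenient. For $A\subseteq[m]=\{1,\ldots,m\}$ let $x_A=(x_i)_{i\in A}$, and put $d_{ij}=E(x_i,x_j)$. By symmetry of information, for nonempty $A$,
$$E_{\max}(x_A)\approx K(x_A)-\min_{i\in A}K(x_i). \tag{II.1}$$

**Links:** A *link* between $x$ and $y$ is a program $p$ with $U(p,x)=y$ and $U(p,y)=x$. Its *slack* is $|p|-E(x,y)$.

**Definition II.1.** An *$s$-system* for $X$ is a family $(p_{ij})_{i<j}$ in which $p_{ij}$ is a link between $x_i$ and $x_j$ of slack at most $s$. The least complexity $K((p_{ij})_{i<j})$ of an $s$-system is denoted by $J_s(X)$. It is $\infty$ if there is no $s$-system.

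A system and any one element determine $X$, so $J_s(X)\gtrsim E_{\max}(X)$. If $U(p,x)=y$, then
$$K(p|x,y)\approx K(p,y|x)-K(y|x)\lesssim |p|-K(y|x). \tag{II.2}$$
Applying this in the harder direction shows that a link of slack at most $s$ has $K(p|x,y)\lesssim s$.

A string $f$ *serves* the pair $x,y$ if $K(x|y,f)\approx0$ and $K(y|x,f)\approx0$. It becomes a link when we add a header of $O(\log n)$ bits. The header holds $|f|$, the two short programs, and, if $x\ne y$, a length or a bit position that tells $x$ from $y$. For upper bounds it is therefore enough to construct serving strings.

**Hashes:** Let $f[t]$ be the first $t$ bits of $f$, padded with zeros if necessary. Take a string $y$ and a fixed number of strings called conditions. By Muchnik's theorem there is an $f$ with $K(f|y)\approx0$ such that, for each of the conditions $z$,
$$K(y|z,f[t])\approx0\quad\text{whenever } t\gtrsim K(y|z).$$
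We call $f$ a *hash* of $y$ for these conditions. For every $t=O(n)$ and each condition $z$,
$$K(f[t],z)\approx\min\{K(z)+t,\ K(y,z)\}. \tag{II.3}$$
Both upper bounds are immediate. If $t\ge t_0=K(y|z)$, then $K(f[t],z)\gtrsim K(y,z)\approx K(z)+t_0$. If $t<t_0$, deleting the last $t_0-t$ bits of $f[t_0]$ lowers this complexity by at most $t_0-t+O(\log n)$. This proves (II.3).

**Lemma II.2.** Let $B_1,\ldots,B_h$ be a fixed number of nonempty subsets of $[m]$, and let $t_1,\ldots,t_h$ be lengths. There are hashes $f_\nu$ of $x_{B_\nu}$ for the conditions $x_1,\ldots,x_m$ such that, for all $F\subseteq[h]$ and $B\subseteq[m]$,
$$K\big((f_\nu[t_\nu])_{\nu\in F},x_B\big)\approx\min_{B\subseteq A\subseteq[m]}\Big\{K(x_A)+\sum_{\nu\in F:\ B_\nu\not\subseteq A}t_\nu\Big\}.$$

*Proof.* Denote the righthand side by $D(F,B)$. The formula holds for $F=\emptyset$. Choose the hashes in order. Take $f_\nu$ to be a hash for all conditions $((f_\lambda[t_\lambda])_{\lambda\in F},x_B)$ with $F\subseteq[\nu-1]$ and $B\subseteq[m]$. By (II.3) and induction, the lefthand side for $F\cup\{\nu\}$ is, up to $O(\log n)$,
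$$\min\{D(F,B)+t_\nu,\ D(F,B\cup B_\nu)\}.$$
Separating the sets $A$ that contain $B_\nu$ from those that do not shows that this equals $D(F\cup\{\nu\},B)$. ∎

## III. Maximal Overlap

Give the edge $ij$ the weight $d_{ij}$. For a graph $G$ on $[m]$, let $W(G)$ be the weight of a maximum spanning forest of $G$. For the complete graph we write $W(X)$.

**Theorem III.1.** Every list has an $O(\log n)$-system such that $K((p_e)_{e\in G})\lesssim W(G)$ for every graph $G$ on $[m]$. In particular, $J_s(X)\lesssim W(X)$ for $s\ge C\log n$.

*Proof.* Let $f_i$ be a hash of $x_i$ for the conditions $x_1,\ldots,x_m$, and put
$$q_{ij}=f_i[d_{ij}]\oplus f_j[d_{ij}].$$
From $x_i$ and $O(\log n)$ bits we obtain $f_i$. Then $q_{ij}$ gives $f_j[d_{ij}]$, and another $O(\log n)$ bits give $x_j$. The other direction is symmetric, so $q_{ij}$ serves the pair.

Let $T$ be a maximum spanning forest of $G$, and let $ij$ be an edge of $G$ outside $T$. Every edge $e$ on the path from $i$ to $j$ in $T$ has weight at least $d_{ij}$. Truncate the strings $q_e$ on this path to $d_{ij}$ bits and add them. The intermediate hashes cancel, leaving $q_{ij}$. Hence the strings on $T$, of total length $W(G)$, together with the numbers $d_{ij}$, determine all strings on $G$. ∎

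With positive slack one can do better. Each bit of slack saves $m-1$ bits in the worst case, until the bound $E_{\max}(X)$ is reached.

**Theorem III.2.** Let $k=E_{\max}(X)$ and $s\ge C\log n$. Then
$$J_s(X)\lesssim\max\{k,\ (m-1)(k-s)\}.$$

*Proof.* For every $0\le s\le k$ we construct a system of slack $s+O(\log n)$ that obeys the bound. Applying the construction to $\min\{k,s-C\log n\}$ then gives the theorem.

Put $t=k-s$ and $\mu=\min_iK(x_i)$, so that $K(X)\approx\mu+k$. Call a pair *near* if $d_{ij}<t$, and *far* otherwise. A far pair can afford a serving string of length $k$.

*Case 1: some nonempty proper subset $A$ of $[m]$ satisfies*
$$E_{\max}(x_A)+(m-|A|)t\le k. \tag{III.1}$$

We build one string $R$, starting from $\epsilon$, and serve every pair by a prefix of it. To *absorb* a set $B\subseteq[m]$, take a hash $f$ of $x_B$ for the conditions $(R,x_1),\ldots,(R,x_m)$, and append $f[\lambda]$ to $R$, where
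$$\lambda=\max_{i\in B}K(x_B|R,x_i).$$
Afterwards $R$ serves every pair in $B$.

*Claim.* After any fixed number of absorptions, $|R|\lesssim k$.

We show by induction that $K(R,x_h)\gtrsim\mu+|R|$ for every $h$. This holds initially. By (II.3), an absorption gives
$$K(R,f[\lambda],x_h)\approx\min\{K(R,x_h)+\lambda,\ K(R,x_h,x_B)\}.$$
The first term is $\gtrsim\mu+|R|+\lambda$. If $i\in B$ attains the maximum defining $\lambda$, then the second term is
$$\gtrsim K(R,x_B)\approx K(R,x_i)+\lambda\gtrsim\mu+|R|+\lambda.$$
This completes the induction. Since $K(R|X)\approx0$, we also have $K(R,x_h)\lesssim K(X)\approx\mu+k$. The claim follows.

Now absorb $A$, then all near pairs in order of nondecreasing distance, and finally $[m]$. Absorbing a pair $ij$ appends at most $d_{ij}+O(\log n)$ bits. It appends only $O(\log n)$ bits if $i$ and $j$ are already connected by a chain of absorbed sets. After $A$ is absorbed there are $m-|A|+1$ connected components, so at most $m-|A|$ pairs join different components. Therefore, just after the near pair $ij$ is absorbed,
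$$\begin{aligned}|R|&\lesssim E_{\max}(x_A)+(m-|A|)d_{ij}\\&\le E_{\max}(x_A)+(m-|A|-1)t+d_{ij}\ \le\ s+d_{ij},\end{aligned}$$
where the last step uses (III.1). Assign this prefix to $ij$, and assign the final $R$ to every far pair. By the claim, the far pairs also have slack $\lesssim s$, and the joint complexity is $\lesssim k$.

*Case 2: no nonempty proper subset satisfies (III.1).*

Apply Lemma II.2 with $B_i=\{i\}$ and $t_i=t$. For every $h$,
$$K(f_1[t],\ldots,f_m[t],x_h)\approx\min_{A\ni h}\{K(x_A)+(m-|A|)t\}.$$
For a proper subset $A$, (II.1) and the failure of (III.1) show that the term in braces is $\gtrsim\mu+k\approx K(X)$. So the minimum is $\approx K(X)$. The hashes have complexity $\approx0$ given $X$, and symmetry of information yields
$$K(X|f_1[t],\ldots,f_m[t],x_h)\approx0.$$

Let $Q$ be the concatenation of the strings $f_1[t]\oplus f_i[t]$ for $2\le i\le m$. It has length $(m-1)t$. From $Q$ and any $x_h$ we recover all the $f_i[t]$ with $O(\log n)$ extra bits. Hence $K(X|Q,x_h)\approx0$.

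A near pair is served by $f_i[d_{ij}]\oplus f_j[d_{ij}]$, which is obtained from $Q$. For the far pairs, take a hash $f^*$ of $Q$ for the conditions $x_1,\ldots,x_m$. Since $K(Q|X)\approx0$, we have $K(Q|x_h)\lesssim k$. So $f^*[k]$ and $x_h$ give $Q$, and then $X$, with $O(\log n)$ extra bits. Thus $f^*[k]$ serves every far pair. All serving strings have complexity $\approx0$ given $Q$, so their joint complexity is $\lesssim(m-1)t$. ∎

## IV. Instability

We construct strings that are close to each other only because they share a long context $w$. The context and a short key $r$ turn a string $u$ into scrambled copies $v_1,\ldots,v_g$. We show that programs whose slack is smaller than the key length cannot exploit this relation.

Fix a constant $g\ge1$ and integers $\ell\ge1$, $a\ge b\ge0$ and $\delta\ge0$, all $O(n)$. The variables range over strings of lengths
$$|w|=(g+1)\ell,\qquad |u|=a,\qquad |r|=\delta,\qquad |v_i|=b,$$
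and $v=(v_1,\ldots,v_g)$. Let $P$ be the set of strings shorter than $\ell$.

A *test of width $L$* consists of a relation $H\subseteq P^{g+1}$ and subsets $S_0(w,u)$ and $S_i(w,v_i)$ of $P$, for $1\le i\le g$ and all values of the arguments. Each subset has at most $L$ elements. The relation $H$ does not depend on $w$. The test *accepts* $(w,u,v)$ if $H$ intersects
$$S_0(w,u)\times S_1(w,v_1)\times\cdots\times S_g(w,v_g).$$
Let $\rho$ be the fraction of triples $(w,u,v)$ that are accepted. For a function $\phi:(w,u,r)\mapsto v$, let $\rho_\phi$ be the fraction of triples $(w,u,r)$ for which $(w,u,\phi(w,u,r))$ is accepted.

**Lemma IV.1.** There is a function $\phi$, computable from $g,\ell,a,b,\delta$, such that for every $L\ge1$ and every test of width $L$,
$$\rho_\phi\le2\rho+(g+3)\ell L\,2^{-\delta}.$$

*Proof.* Let $N=2^{(g+1)\ell+a}$ be the number of pairs $(w,u)$. There are at most $2^N$ relations $H$. Since $b\le a$, a test has at most $(g+1)N$ subsets. Each can be chosen in at most $(|P|+1)^L=2^{\ell L}$ ways. So there are at most $2^{(g+2)\ell LN}$ tests of width $L$.

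Choose all values of $\phi$ independently and uniformly. For a fixed test, $Z=\rho_\phi N2^\delta$ is a sum of independent indicators with mean $\mathbf EZ=\rho N2^\delta$. We have $\mathbf E\,2^Z\le e^{\mathbf EZ}\le2^{2\mathbf EZ}$, so Markov's inequality gives
$$\Pr\{Z>2\mathbf EZ+(g+3)\ell LN\}\le2^{-(g+3)\ell LN}.$$
The probability that some test violates the lemma is therefore at most $\sum_{L\ge1}2^{-\ell LN}<1$. Only widths $L\le|P|$ need to be checked, so exhaustive search finds a suitable $\phi$. ∎

From now on $\phi$ is this function.

**Lemma IV.2.** Let $v=\phi(w,u,r)$, let $\xi$ be a string, and let $q\in P$ and $p=(p_1,\ldots,p_g)\in P^g$. Put
$$\begin{aligned}\eta&=|w|+a+\delta-K(w,u,r|\xi),&\alpha&=K(q|u,w,\xi),\\ \beta&=\max\{\alpha,\ \max_iK(p_i|v_i,w,\xi)\},&\gamma&=\max_iK(v_i|p_i,w,\xi).\end{aligned}$$
Then at least one of the following holds:

(a) $\delta\lesssim\beta+\eta$;

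(b) $K(p|q)\gtrsim gb-\alpha-g\gamma-\eta$.

*Proof.* Put $\kappa=K(p|q)$. With primed letters as variables, define a test of width $2^\beta$ by
$$\begin{aligned}H&=\{(q',p')\in P\times P^g:K(p'|q')\le\kappa\},\\ S_0(w',u')&=\{q'\in P:K(q'|u',w',\xi)\le\alpha\},\\ S_i(w',v'_i)&=\{p'_i\in P:K(p'_i|v'_i,w',\xi)\le\beta,\ K(v'_i|p'_i,w',\xi)\le\gamma\}.\end{aligned}$$
Fix $(w',u')$. There are at most $2^\alpha$ choices of $q'$. For each there are at most $2^\kappa$ choices of $p'$, and for each of those at most $2^{g\gamma}$ choices of $v'$. Hence $\rho\le2^{\alpha+\kappa+g\gamma-gb}$.

The triples counted by $\rho_\phi$ can be enumerated from $\xi$ and $O(\log n)$ bits, and $(w,u,r)$ is among them. So $K(w,u,r|\xi)\lesssim|w|+a+\delta+\log\rho_\phi$. By Lemma IV.1,
$$-\eta\lesssim\log\rho_\phi\lesssim\max\{\beta-\delta,\ \alpha+\kappa+g\gamma-gb\}.$$
The two terms of the maximum give (a) and (b). ∎

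We record one consequence. If $g=1$, $\ell\ge b+n$ and $\delta\ge\eta+C\log n$, then
$$K(v|w,\xi)\gtrsim b-\eta. \tag{IV.1}$$
To see this, let $q=\epsilon$ and let $p$ be a shortest program for $v$ given $(w,\xi)$. Then $\alpha,\beta,\gamma\approx0$, using (II.2). So (a) fails, and (b) gives $|p|\gtrsim b-\eta$.

**Lemma IV.3.** Let $b\le a\le n$, $\delta\le n$ and $\ell=3n$. Let $(w,u,r)$ be incompressible, put $v=\phi(w,u,r)$, and let
$$X=(w,\ wu,\ wv_1,\ldots,wv_g).$$
Then $E_{\max}(X)\lesssim a+\delta$. Suppose that $0\le s\le\delta-C\log n$, and that $q,p_1,\ldots,p_g$ are programs that map $w$ to $wu,wv_1,\ldots,wv_g$ respectively, each at most $s$ bits longer than the distance of its pair. Then
$$K(q,p_1,\ldots,p_g)\gtrsim a+gb.$$
In particular, $J_s(X)\gtrsim a+gb$.

*Proof.* Every element contains $w$, and $w,u,r$ determine $X$. This proves the first statement.

The programs have length at most $2n+O(\log n)<\ell$. Apply Lemma IV.2 with $\xi=\epsilon$. We have $\eta\approx0$ and $\gamma\approx0$, and $\beta\lesssim s$ by (II.2). For large $C$ alternative (a) is impossible, so $K(p|q)\gtrsim gb-\alpha$. Since $q$ and $w$ determine $u$,
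$$K(q)\gtrsim K(q,u|w)\approx K(u|w)+K(q|u,w)\approx a+\alpha.$$
Add the two inequalities. ∎

**Theorem IV.4.** For $0\le k\le n$ and $s\ge0$ there is a list of $m$ strings of length $O(n)$ with $E_{\max}(X)\lesssim k$ and
$$J_s(X)\gtrsim\max\{k,\ (m-1)(k-s)\}.$$

*Proof.* The list $(\epsilon,x,\ldots,x)$, with $x$ incompressible of length $k$, has $J_s(X)\gtrsim E_{\max}(X)\approx k$. This suffices if the maximum equals $k$, or if $k\le s+C\log n$. Otherwise $m\ge3$, and we apply Lemma IV.3 with $g=m-2$, $\delta=s+C\log n$ and $a=b=k-\delta$. ∎

Together with Theorem III.2 this proves (I.1). For three strings we can also prescribe the individual distances.

**Theorem IV.5.** Let $n\ge a\ge b\ge c$, and suppose that $\Delta=b+c-a\ge C\log n$.

1. Every triple with distances $a,b,c$ has $J_s(X)\lesssim a+b$ for $s\ge C\log n$, and $J_s(X)\lesssim b+c$ for $s\ge\Delta+C\log n$.
2. There is a triple with distances $\approx a,b,c$ such that $J_s(X)\gtrsim a+b$ for $0\le s\le\Delta-C\log n$, and $J_s(X)\gtrsim E_{\max}(X)\approx b+c$ for all $s$.

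*Proof.* The first bound in part 1 is Theorem III.1. For the second, take strings of lengths $b$ and $c$ that serve the two shorter sides. Their concatenation serves the third side and has length $a+\Delta$.

For part 2, use the list $(w,wu,wv)$ of Lemma IV.3 with $g=1$ and $\delta=\Delta$. Note that $\Delta\le c\le b$. The lemma gives the lower bound $a+b$, and it remains to compute the distances.

We have $K(u|w)\approx a$, and $K(v|w)\approx b$ by (IV.1). Clearly $K(v|u,w)\lesssim\Delta$. Apply Lemma IV.2 with $\xi=\epsilon$ and $p=q=v$. Then $\beta\approx\alpha=K(v|u,w)$, while $\eta$, $\gamma$ and $K(p|q)$ are all $\approx0$. Alternative (a) gives $\alpha\gtrsim\Delta$, and (b) gives $\alpha\gtrsim b\ge\Delta$. Hence $K(v|u,w)\approx\Delta$. It follows that
$$E_{\max}(X)\approx K(u,v|w)\approx a+\Delta=b+c,\qquad K(u|v,w)\approx c.$$
The third distance is therefore $\approx\max\{c,\Delta\}=c$. ∎

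Taking $a=b=n$ and $c=s+C\log n$, and using the statement of Lemma IV.3 about one-way programs, we obtain the following.

**Corollary IV.6.** For $0\le s\le n/2$ there are strings $x,y,z$ of length $O(n)$, with $E(x,y)\lesssim s$ and $K(x|z)\approx K(y|z)\approx n$, that have the following property. If $p$ computes $x$ from $z$ and $q$ computes $y$ from $z$, and each is within $s$ bits of shortest, then $K(p,q)\gtrsim2n$. In particular, their mutual information is $\lesssim2s$.

## V. Optimality of the Spanning Tree

Say that the mutual information of $x$ and $y$ is *$s$-extractable* if some string $c$ satisfies
$$K(c|x)\le s,\qquad K(c|y)\le s,\qquad K(c)\ge I(x:y)-s.$$
Not every pair has this property for small $s$ [4].

**Theorem V.1.** Let $X$ be a list, let $0\le s\le n$, and put $\sigma=s+\log n$. Let $T$ be a spanning tree on $[m]$ such that the mutual information of $x_i$ and $x_j$ is $s$-extractable for every edge $ij$ of $T$. Then there is a list $X'$ of strings of length $O(n)$ such that

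1. $E_{\max}(x'_A)=E_{\max}(x_A)+O(\sigma)$ for every nonempty $A\subseteq[m]$;
2. every $s$-system for $X'$ has $K((p_e)_{e\in T})\ge\sum_{e\in T}d_e-O(\sigma)$.

*Proof.* Put $\delta=C\sigma$. If $\delta>n$, then $X'=X$ works, so assume $\delta\le n$. Root $T$ and number its vertices so that the root is $1$ and parents precede their children. In Steps 1–5 the hidden constants do not depend on $C$.

*Step 1: equalizing the complexities.* Let $M=\max_iK(x_i)$, and take a string of length $M$ that is incompressible given $X$. Let $\tau_i$ be its prefix of length $M-K(x_i)$, and put $y_i=(x_i,\tau_i)$. Then
$$K(y_A)\approx K(x_A)+M-\min_{i\in A}K(x_i).$$
Thus $K(y_i)\approx M$, and by (II.1),
$$K(y_A|y_i)\approx E_{\max}(x_A)\quad\text{for every }i\in A. \tag{V.1}$$
In particular, $K(y_i|y_j)\approx d_{ij}$.

*Step 2: splitting the elements.* Let $i>1$ have parent $j$. Take a string $c$ witnessing extractability for $x_i,x_j$. Replacing it by a shortest program, we may assume it has length $O(n)$. Let $c_i$ consist of $c$ and the shorter of $\tau_i,\tau_j$. Then $K(c_i|y_i)$ and $K(c_i|y_j)$ are $O(\sigma)$. Since $K(c|X)=O(\sigma)$, the pad is incompressible given $c$ up to $O(\sigma)$ bits. Therefore
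$$K(c_i)\ge I(x_i:x_j)+M-\max\{K(x_i),K(x_j)\}-O(\sigma)=M-d_{ij}-O(\sigma).$$
So $K(y_i|c_i)\le d_{ij}+O(\sigma)$. Conversely, $K(y_i|c_i)\ge K(y_i|y_j)-O(\sigma)$.

Let $u_i$ be a shortest program for $y_i$ given $c_i$. Then $|u_i|=d_{ij}+O(\sigma)$. By (II.2), each of $y_i$ and $(c_i,u_i)$ has complexity $O(\sigma)$ given the other. For the root put $c_1=y_1$ and $u_1=v_1=\epsilon$. Let $Y=(c_h,u_h)_{h\in[m]}$.

*Step 3: scrambling.* For $i>1$, let $\phi_i$ be the function of Lemma IV.1 with $g=1$, $a=b=|u_i|$, and common parameters $\ell,\delta$. Choose $w,r_2,\ldots,r_m$ jointly incompressible given $Y$, with $|w|=2\ell$ and $|r_i|=\delta$. Define
$$v_i=\phi_i(w,u_i,r_i)\quad(i>1),\qquad x'_i=(w,c_i,v_i)\quad(i\ge1).$$
All distances in $X'$ are $\lesssim\max_i(|c_i|+|u_i|)$, whatever $w$ is. We can therefore fix $\ell=O(n)$ in advance so that $\ell\ge|u_i|+n$ for all $i$, and so that every tuple of at most $m$ links of slack at most $s$ is encoded in fewer than $\ell$ bits.

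*Step 4: the side information.* Let $i>1$ have parent $j$, and put $z_i=(c_i,c_j,u_j)$. We have $K(z_i|y_j)=O(\sigma)$, and $z_i,u_i$ determine $y_i$. Hence
$$K(u_i|z_i)\ge K(y_i|y_j)-O(\sigma)=|u_i|-O(\sigma).$$
Let $\pi_i$ be a shortest program for $Y$ given $(z_i,u_i)$. Then
$$K(u_i|z_i)+|\pi_i|\approx K(Y|z_i)\lesssim|\pi_i|+K(u_i|z_i,\pi_i),$$
so $K(u_i|z_i,\pi_i)\ge|u_i|-O(\sigma)$. By (II.2), $K(z_i,\pi_i,u_i|Y)\approx0$. The choice of $w$ and the keys now gives
$$K(u_i,w,r_2,\ldots,r_m|z_i,\pi_i)\ge|u_i|+|w|+(m-1)\delta-O(\sigma).$$
Put $\xi_i=(z_i,\pi_i,(r_h)_{h\ne i})$. Moving $m-2$ keys into the condition yields
$$K(w,u_i,r_i|\xi_i)\ge|w|+|u_i|+\delta-O(\sigma). \tag{V.2}$$
Moreover, with $O(\log n)$ extra bits:

- $(w,\xi_i)$ determines $c_i$ and $x'_j$;
- $(w,u_i,\xi_i)$ determines $Y$, and hence every $x'_h$ with $h\ne i$.

*Step 5: independence of the links.* Take an $s$-system for $X'$. Let $p$ be the link from $i$ to its parent $j$. Let $q$ be the tuple of links from the vertices $2,\ldots,i-1$ to their parents. None of those edges contains $i$.

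Apply Lemma IV.2 to $(w,u_i,r_i)$ and $\xi_i$. By (V.2), $\eta=O(\sigma)$. The first item above gives $\gamma\approx0$, because $p$ maps $x'_j$ to $x'_i$. Together with (II.2) it also gives
$$K(p|v_i,w,\xi_i)\lesssim K(p|x'_i,x'_j)\lesssim s.$$
The second item and (II.2) give $\alpha=O(\sigma)$. Thus $\beta+\eta=O(\sigma)$, and alternative (a) fails for large $C$. Alternative (b) gives $K(p|q)\ge d_{ij}-O(\sigma)$. Summing over $i=2,\ldots,m$ proves part 2.

*Step 6: the distances.* By (IV.1) and (V.2), $K(v_i|w)\ge|u_i|-O(\sigma)$. Also $K(v_i|u_i,w)\lesssim\delta$. Therefore
$$K(u_i|v_i,w)\approx K(u_i,v_i|w)-K(v_i|w)\le\delta+O(\sigma).$$
Now that $C$ is fixed, each of $x'_i$ and $(w,y_i)$ has complexity $O(\sigma)$ given the other. Since $w$ is incompressible given $Y$, we get $K(x'_A|x'_i)=K(y_A|y_i)+O(\sigma)$ for $i\in A$. Part 1 follows from (V.1). ∎

**Corollary V.2.** Let $d$ be a metric on $[m]$ of diameter at most $1$. Suppose that $d$ embeds isometrically in $\ell_1$, or that $m\le5$. For $C\log n\le s\le n$ there is a list $X$ of strings of length $O(n)$ with
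$$E(x_i,x_j)=n\,d(i,j)+O(s)\qquad\text{and}\qquad J_s(X)=W(X)+O(s).$$

*Proof.* An $\ell_1$ metric is a nonnegative combination of cut semimetrics. A metric on at most five points is a nonnegative combination of cut semimetrics and path metrics of the graph $K_{2,3}$. Both facts are in [3].

We realize a summand of weight $\lambda$ with blocks of length $\lfloor\lambda n\rfloor$, all blocks being jointly incompressible. For a cut, give one block to all elements on one side, and another block to all elements on the other side. For $K_{2,3}$, take four blocks $b_1,\ldots,b_4$. Give $(b_1,b_2)$ and $(b_3,b_4)$ to the two vertices of one side, and give
$$(b_1,b_3),\qquad(b_2,b_4),\qquad(b_1\oplus b_2,\ b_3\oplus b_4)$$
to the three vertices of the other side.

Concatenating over the summands gives a list with $K(x_i|x_j)\approx n\,d(i,j)$. The mutual information of each pair consists of the blocks and sums of blocks that both elements determine, so it is $O(\log n)$-extractable. Apply Theorem V.1 with a maximum spanning tree. Theorem III.1 supplies the matching upper bound. ∎

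## VI. Minimal Overlap

At the other extreme, one can ask how independent the links can be. Here the answer is determined by the complexities of the sublists. For a graph $G$ on $[m]$ put
$$V(G)=\min_{A\subseteq[m]}\Big\{K(x_A)+\sum_{e\in G:\ e\not\subseteq A}d_e\Big\}.$$

**Theorem VI.1.** Every $s$-system for $X$ satisfies $K((p_e)_{e\in G})\le V(G)+O(s+\log n)$. There is an $O(\log n)$-system with $K((p_e)_{e\in G})\approx V(G)$ for all $G$ simultaneously.

*Proof.* Fix $A$. By (II.2), the links inside $A$ have complexity $O(s+\log n)$ given $x_A$. The other links can be written out in full. This proves the upper bound. For the second statement, apply Lemma II.2 to all pairs $e$, with $t_e=d_e$. The string $f_e[d_e]$ serves its pair. ∎

The same argument applies to programs $p_i$ of length $\approx K(X|x_i)$ that compute the whole list from $x_i$. Take all $B_\nu=[m]$ in Lemma II.2. The largest possible value of $K(p_i,p_j)$, attained for all pairs at once, is
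$$\approx\min\{K(X),\ K(X|x_i)+K(X|x_j)\}.$$
So these programs can be chosen pairwise independent exactly when $K(X|x_i)+K(X|x_j)\lesssim K(X)$ for all $i\ne j$.

The corollary in the minimal overlap section of the arXiv version of [14] asserts pairwise independence without this condition. The condition is automatic for $m=2$, but not in general. For three independent incompressible strings of length $n$, any two such programs share at least $n-O(\log n)$ bits.

## VII. Appendix: Kolmogorov Complexity Theory

The following facts can be found in [6], [12]. For strings of length $O(n)$, *symmetry of information* states that
$$K(x,y|z)\approx K(x|z)+K(y|x,z).$$
The *mutual information* is $I(x:y)=K(x)+K(y)-K(x,y)$. For each $z$, at most $2^t$ strings $x$ have $K(x|z)\le t$. A string, or a tuple, is *incompressible* given $z$ if its complexity given $z$ is at least its total length. Such strings and tuples exist for all lengths. If a set $S$ of strings of length $O(n)$ can be enumerated from $z$ and $O(\log n)$ bits, then $K(x|z)\lesssim\log|S|$ for every $x\in S$.

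We use *Muchnik's theorem* for several conditions in the following form. Let $h$ be fixed, and let $y,z_1,\ldots,z_h$ have length $O(n)$. There is a string $f$ of length $\max_jK(y|z_j)$ such that
$$K(f|y)=O(\log n),\qquad K\big(y\,\big|\,z_j,f[K(y|z_j)]\big)=O(\log n)\quad(1\le j\le h).$$
See [8] and [10, Section 3.3]. The latter writes out the case $h=2$ and notes the extension to polynomially many conditions. For fixed $h$, one replaces the fraction $1/2$ in its definition of a weakly dangerous element by $1/h$.
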